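# THE BOUNDARY EFFECT OF ORDER-PRESERVING REGRESSION ESTIMATORS AND RUZSA–SZEMERÉDI GRAPHS

Claude

*Autonomous unpublished manuscript*

A regression estimator is order-preserving if raising a response never lowers the fitted curve. Bernstein estimators have this property, and they lose accuracy at the ends of the support. In this paper, we study the cost of order preservation for all estimators, linear or not. The errors are Gaussian, the design is known but arbitrary, and the regression function lies in a known class of $[0,1]$-valued functions. For every class with polynomial covering numbers, we show that a general form of the boundary effect gives the minimax integrated risk, up to a logarithmic factor in the sample size $n$ and a term $O(1/n)$. Our main result concerns the worst class of $M$ functions. For all $M\ge2$ and $n\geq 1$, its risk equals $\mathrm{ex}(M,n)/(Mn)$ up to constants depending on the noise level. Here $\mathrm{ex}(M,n)$ is the largest number of edges in a bipartite graph on $M+M$ vertices which splits into $n$ induced matchings. Thus the usual rate $(\log M)/n$ becomes $M/n$ when $n\ge M^{1+\kappa}$ with $\kappa>0$ fixed, and consistency for $M=n$ is equivalent to the Ruzsa–Szemerédi theorem.

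2020 *Mathematics Subject Classification.* 62G08, 62C20, 05C35.

*Key words and phrases.* Nonparametric regression; Order-preserving estimator; Boundary effect; Minimax risk; Induced matching.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a sample from which we wish to estimate $r:x\mapsto\mathbb E[Y|X=x]$. A natural requirement is that larger responses should give a larger estimate. It is met by the Nadaraya–Watson estimator with a nonnegative kernel, local medians, isotonic regression and total variation denoising (see the formula of Chatterjee [5]). It makes estimated conditional distribution functions nondecreasing. For translation equivariant estimators it is equivalent to nonexpansiveness in the supremum norm (Crandall and Tartar [7]), which makes fitted value iteration stable (Gordon [12]).

This requirement has a cost. Korovkin [16] showed that positive linear polynomial operators have a limited order of approximation. Hall and Müller [13] noted that a linear smoother preserves order exactly when its weights are nonnegative, and that such smoothers generally have a large boundary bias. This led them to nonlinear procedures. Slaoui and Jmaei [21] used Bernstein polynomials to reduce the boundary effect. Their non-recursive estimator preserves order, and so does their recursive one when the stepsizes and orders satisfy $\gamma_km_k\le1$. The mean squared error they obtain is of order $n^{-4/5}$ inside $[0,1]$, but only $n^{-2/3}$ at the endpoints.

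Two questions follow. Is the boundary effect the only obstacle for order-preserving estimators? How large can it be?

Without the order constraint, minimax rates are governed by metric entropy; see Le Cam [17], Birgé [4] and Yang and Barron [23]. In particular, a class of $M$ functions can be estimated with risk $O((\log M)/n)$ (Tsybakov [22]). We know of no corresponding theory for order-preserving estimators over general classes.

In this work, we define a boundary effect for any class and any design. For bounded classes with polynomial covering numbers and Gaussian errors, it is the only obstacle, up to a logarithmic factor in the sample size. We then determine the worst risk over classes of $M$ functions up to constant factors. It is given by the extremal function of Ruzsa and Szemerédi [20].

Several of our tools have earlier forms. Estimators built from pairwise tests go back to [17, 4], and moduli of continuity to Donoho and Liu [8]. Haussler et al. [15] used network flows to construct prediction rules. Ruzsa–Szemerédi graphs give lower bounds for monotonicity testing in Fischer et al. [9], and Goel et al. [11] related them to matching covers by duality and rounding. To our knowledge, their equivalence with a minimax regression risk is new.

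The paper is organized as follows. Section 2 contains the assumptions and notations. Section 3 treats a given class, and Section 4 the worst class of a given size. In Section 5, we apply the results to linear models, classes with polynomial bracketing numbers and classes of sets. We conclude in Section 6. The proofs are in the Appendix.

## 2. Assumptions and Notations

**Definition 2.1.** A jointly measurable estimator $T(x)=T(x;X_1,Y_1,\dots,X_n,Y_n)$ is *order-preserving* if it is nondecreasing in each $Y_i$ when the other arguments are fixed.

The following assumptions hold throughout.

- $(A1)$ $Y_i=r(X_i)+\varepsilon_i$. The $X_i$ are i.i.d. with law $\mu$ on a measurable space $\mathcal X$. The $\varepsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and independent of the $X_i$.
- $(A2)$ $r$ belongs to a class $\mathcal F$ of measurable functions from $\mathcal X$ to $[0,1]$.

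Estimators may depend on $\mathcal F$, $\mu$ and $\sigma$. We write $\|\cdot\|$ for the norm of $L^2(\mu)$ and $u_+=\max(u,0)$, and we set

$$
R_n(\mathcal F)=\inf_{T\text{ order-preserving}}\ \sup_{r\in\mathcal F}\mathbb E_r\|T-r\|^2,\qquad b=1-e^{-1/(8\sigma^2)}.
$$

Truncation to $[0,1]$ preserves order and reduces the loss, so we may assume $0\le T\le1$.

**Definition 2.2.** An ordered pair $(f,g)\in\mathcal F^2$ is a *$\delta$-pair* if $\|(f-g)_+\|\le\delta$. A family $(e_f)_{f\in\mathcal F}$ of nonnegative measurable functions is a *$\delta$-tolerance* if

$$
f(x)-g(x)\le e_f(x)+e_g(x)\quad\text{for every $\delta$-pair $(f,g)$ and every }x\in\mathcal X. \tag{1}
$$

The *boundary functional* is $\mathcal B(\mathcal F,\delta)=\inf\sup_{f\in\mathcal F}\|e_f\|^2$, where the infimum is over all $\delta$-tolerances.

**Remark 2.1.** The name comes from the following example. Let $\mu$ be uniform on $[0,1]$, $g=1/2$ and $f(x)=(1+h-x)/2$, with $h$ small. The two lines are far apart, but $f$ exceeds $g$ only near the endpoint $0$, and $\|(f-g)_+\|^2=h^3/12$. For $h$ of order $n^{-1/3}$, Lemma A.1 shows that every order-preserving estimator has mean squared error at least of order $n^{-2/3}$ at $0$ for one of the two lines. This is the endpoint rate of [21]. In a general class, any point of $\mathcal X$ may play the role of the endpoint for some pair.

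**Definition 2.3.** A matching in a graph is *induced* if no other edge of the graph joins two of its vertices. Let $\mathrm{ex}(M,n)$ be the largest number of edges in a bipartite graph with $M$ vertices on each side whose edges can be partitioned into at most $n$ induced matchings. We set

$$
\rho(M,n)=\frac{\mathrm{ex}(M,n)}{Mn}.
$$

The function $\mathrm{ex}$ is nondecreasing in both arguments, and $\rho(M,n)\le\min(1,M/n)$. Keeping $M'$ random vertices on each side gives

$$
\mathrm{ex}(M',n)\ge (M'/M)^2\,\mathrm{ex}(M,n),\qquad M'\le M. \tag{2}
$$

The letters $c$ and $C$ denote positive constants which do not depend on $n$ or $M$ and may change from line to line.

## 3. Estimators for a given class

For $f,g\in\mathcal F$, we consider the statistic

$$
S_n(f,g)=\frac1n\sum_{i=1}^n (f-g)_+(X_i)\Big(Y_i-\frac{f(X_i)+g(X_i)}2\Big). \tag{3}
$$

It is a multiple of the log-likelihood ratio computed from the observations at which $f>g$. It is nondecreasing in the responses, and it can be updated by a Robbins–Monro recursion with stepsize $1/n$.

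Let $\mathcal F_0\subset\mathcal F$ be finite and let $(e_f)$ be a $\delta$-tolerance. For $f\in\mathcal F_0$, let $U(f)$ be the set of $g\in\mathcal F_0$ such that $(f,g)$ is a $\delta$-pair or $S_n(f,g)\le0$. This set contains $f$. We define

$$
\widehat r_n(x)=\min\Big\{1,\ \max_{f\in\mathcal F_0}\ \min_{g\in U(f)}\big(g(x)+e_g(x)\big)\Big\}. \tag{4}
$$

Raising a response can only shrink the sets $U(f)$, so $\widehat r_n$ is order-preserving. The following theorem compares its risk with the best possible one.

**Theorem 3.1.** *Let $(A1)$ and $(A2)$ hold. Suppose that $\mathcal F$ contains an $n^{-2}$-net for $\|\cdot\|$ with $N_n<\infty$ elements, and set $\delta_n^2=\log(2nN_n)/(bn)$. Then*

$$
\frac14\,\mathcal B\Big(\mathcal F,\frac\sigma{\sqrt n}\Big)\le R_n(\mathcal F)\le\mathcal B(\mathcal F,\delta_n)+\frac{3+\sigma^{-1}}n .
$$

**Remark 3.1.** If the covering numbers are polynomial, then $\delta_n^2=O((\log n)/n)$. The two bounds then differ by a logarithmic factor in the sample size, a constant factor and a term $O(1/n)$. No convexity or smoothness is needed. For larger classes, such as Hölder balls, the upper bound need not be sharp.

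## 4. The least favourable class of a given size

Let $R(M,n)$ be the supremum of $R_n(\mathcal F)$ over all designs $\mu$ and all classes $\mathcal F$ with at most $M$ elements. Our main result gives its order.

**Theorem 4.1.** *Let $(A1)$ and $(A2)$ hold. For all $M\ge2$ and $n\ge1$,*

$$
\frac{\min(1,\sigma^2)}{48}\,\rho(M,n)\le R(M,n)\le\frac{1024}{b}\,\rho(M,n).
$$

*The lower bound holds for the uniform design on $[0,1]$ and a class of step functions.*

The upper bound does not follow from Theorem 3.1, whose logarithm would destroy the conclusion when $n$ is comparable to $M$. We use a second estimator, defined by minimum cuts in networks whose capacities bound the error probabilities of the tests (3). We then round the corresponding flows to induced matchings, losing only a constant factor.

Known bounds on $\rho$ give the following corollary, where $\log^*$ is the iterated logarithm.

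**Corollary 4.1.** *Let $(A1)$ and $(A2)$ hold. The constants below depend only on $\sigma$, and in (1) also on $\kappa$.*

1. *If $\kappa>0$, $M\geq 2$ and $n\ge M^{1+\kappa}$, then $cM/n\le R(M,n)\le CM/n$.*
2. *For $n\ge2$, we have $c\,e^{-C\sqrt{\log n}}\le R(n,n)\le C\,e^{-c\log^* n}$.*
3. *If $M$ is large enough and $n\le M^{c/\log\log M}$, then $R(M,n)\ge c$.*

**Remark 4.1.** For a fixed small accuracy, an unrestricted estimator needs $O(\log M)$ observations. In the worst case, an order-preserving one needs at least $M^{c/\log\log M}$. On the other hand, $o(M)$ observations suffice, since $\rho(M,n)\le(M/n)\rho(M,M)$ for $n\le M$.

**Remark 4.2.** The statement $\rho(n,n)\to0$ is the Ruzsa–Szemerédi theorem. By Theorem 4.1, it is equivalent to $R(n,n)\to0$, with the same rate. The proof of Corollary 4.1 also shows that a subset of $\{1,\dots,N\}$ without three-term arithmetic progressions has density at most $C\,R(3N,3N)$. Hence the consistency of order-preserving estimation among $n$ functions from $n$ observations implies Roth's theorem.

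**Remark 4.3.** The jumps of the step functions play no role. Their Bernstein polynomials take values in $[0,1]$ and converge to them in $L^2$. By Lemma A.3, the lower bound holds for a class of such polynomials of high degree, with $49$ in place of $48$.

## 5. Applications

In each of the following settings, unrestricted estimators attain the risk $O((\log n)/n)$. We take $n\ge2$.

### 5.1. Linear models

Let $V$ be a $D$-dimensional space of bounded measurable functions which contains the constants, and let $\mathcal F=\{f\in V:0\le f\le1\}$. We set

$$
\omega_\delta(x)=\sup\{\varphi(x):\ \varphi\in V,\ |\varphi|\le1,\ \|\varphi_+\|\le\delta\}.
$$

**Proposition 5.1.** *Under $(A1)$, for every design and with $C=C(D,\sigma)$,*

$$
2^{-D-8}\big\|\omega_{\sigma/\sqrt n}\big\|^2\le R_n(\mathcal F)\le\big\|\omega_{C\sqrt{(\log n)/n}}\big\|^2+C/n .
$$

The next corollary shows that the boundary of the support can determine even the integrated risk.

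**Corollary 5.1.** *Under $(A1)$, let $\mu$ be uniform on the unit ball of $\mathbb R^d$, $d\ge2$, and let $V$ consist of the affine functions. Then*

$$
c\,n^{-6/(d+5)}\le R_n(\mathcal F)\le C\big((\log n)/n\big)^{6/(d+5)}.
$$

### 5.2. Classes with polynomial bracketing numbers

Let $N_{[\,]}(\eta)$ be the least number of brackets $\{f:l\le f\le u\}$ with $\|u-l\|\le\eta$ that cover $\mathcal F$. The classical rate equation is $n\eta^2=\log N_{[\,]}(\eta)$. For order-preserving estimators, the logarithm has to be removed.

**Theorem 5.1.** *Let $(A1)$ and $(A2)$ hold.*

1. *For every $\eta>0$, we have $R_n(\mathcal F)\le3\eta^2+CN_{[\,]}(\eta)/n$ with $C=C(\sigma)$. In particular, $N_{[\,]}(\eta)=O(\eta^{-D})$ implies $R_n(\mathcal F)=O(n^{-2/(D+2)})$.*
2. *For all $D,\kappa>0$, there is a class on $[0,1]$, with the uniform design, such that $N_{[\,]}(\eta)=O(\eta^{-D})$ and $R_n(\mathcal F)\ge c\,n^{-2/(D+2)-\kappa}$ for all $n$.*

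### 5.3. Classes of sets

We add the following assumption, in which $d\ge2$ is an integer.

- $(A3)$ The functions of $\mathcal F$ take values in $\{0,1\}$. For all $m\ge1$ and $f_1,\dots,f_m\in\mathcal F$, the vector $(f_1(x),\dots,f_m(x))$ takes at most $Am^d$ values.

This is a bound on the dual shatter function. Every Vapnik–Chervonenkis class satisfies it for some $A$ and $d$ (Assouad [2]).

**Theorem 5.2.** *Under $(A1)$–$(A3)$, for every design, $R_n(\mathcal F)\le C((\log n)/n)^{1/d}$ with $C=C(A,d,\sigma)$. Conversely, for every $n$ there is a class on $[0,1]$, with the uniform design, which satisfies $(A3)$ with $A=d^d$ and has $R_n(\mathcal F)\ge c\,n^{-1/d}$, where $c=c(d,\sigma)$.*

## 6. Conclusion

The slow endpoint rate of Bernstein estimators is an instance of a general fact: an order-preserving estimator can show that $r$ is $f$ rather than $g$, at a point where $f>g$, only by using the region where $f>g$. For bounded classes with polynomial covering numbers and Gaussian errors, this determines the risk up to a logarithmic factor in the sample size. For classes of $M$ functions, the worst risk is the Ruzsa–Szemerédi function.

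The order of $\rho(M,n)$ for $n\le M$ is not known in general, and Theorem 4.1 shows that the statistical and combinatorial questions are the same. We have also assumed that $r\in\mathcal F$. We leave open the best remainder in an order-preserving oracle inequality when $r$ is only close to $\mathcal F$ in $L^2(\mu)$.

## Appendix A. Proofs

Let $\mathbb P_f$ be the law of the sample when $r=f$. The Kullback–Leibler divergence between $\mathbb P_f$ and $\mathbb P_g$ is $n\|f-g\|^2/(2\sigma^2)$, so Pinsker's inequality gives

$$
d_{TV}(\mathbb P_f,\mathbb P_g)\le\sqrt n\,\|f-g\|/(2\sigma). \tag{5}
$$

We begin with four lemmas.

**Lemma A.1.** *If $T$ is order-preserving, then the functions $e_f(x)=2\big(\mathbb E_f(T(x)-f(x))^2\big)^{1/2}$ form a $\sigma/\sqrt n$-tolerance.*

*Proof.* Suppose that (1) fails for a $\sigma/\sqrt n$-pair $(f,g)$ at $x$. Choose $v$ with $g(x)+e_g(x)<v<f(x)-e_f(x)$. By Chebyshev's inequality,

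$$
\mathbb P_f(T(x)>v)>3/4,\qquad \mathbb P_g(T(x)>v)<1/4 .
$$

Let $h=\max(f,g)$. Using the same $X_i$ and $\varepsilon_i$ under $f$ and $h$, order preservation gives $\mathbb P_h(T(x)>v)>3/4$. But $\|h-g\|=\|(f-g)_+\|\le\sigma/\sqrt n$, so (5) gives $d_{TV}(\mathbb P_h,\mathbb P_g)\le1/2$. This is a contradiction. ∎

**Lemma A.2.** *Both $\mathbb P_f(S_n(f,g)\le0)$ and $\mathbb P_g(S_n(f,g)>0)$ are at most $\exp(-bn\|(f-g)_+\|^2)$.*

*Proof.* Let $\varphi=(f-g)_+$. The terms of the sum (3) are $\varphi(X_i)\varepsilon_i+\varphi(X_i)^2/2$ under $f$, and $\varphi(X_i)\varepsilon_i-\varphi(X_i)^2/2$ under $g$. Chernoff's inequality with parameter $1/(2\sigma^2)$ bounds both probabilities by $\big(\int e^{-\varphi^2/(8\sigma^2)}d\mu\big)^n$. By convexity, $e^{-u/(8\sigma^2)}\le1-bu$ for $u\in[0,1]$, and the result follows. ∎

**Lemma A.3.** *If every $r\in\mathcal F$ is within distance $\eta$ of some member of a class $\mathcal F'$ of $[0,1]$-valued functions, then $R_n(\mathcal F)\le R_n(\mathcal F')+2\eta+\eta\sqrt n/(2\sigma)$.*

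*Proof.* If $\|r-f\|\le\eta$, then $\|T-r\|^2\le\|T-f\|^2+2\eta$. Since $0\le\|T-f\|^2\le1$, we can apply (5). ∎

**Lemma A.4.** *Let $K\subset[0,\infty)^M$ be nonempty, convex and stable under increasing the coordinates. Then $\inf_{v\in K}\max_jv_j=\sup_\pi\inf_{v\in K}\sum_j\pi_jv_j$, where $\pi$ ranges over the probability vectors.*

*Proof.* Let $R$ be the left side, which is clearly at least the right side. Separate $K$ from the open convex set $\{v:\max_jv_j<R\}$. The separating functional has nonnegative coefficients. After normalization, it is a probability vector $\pi$ with $\sum_j\pi_jv_j\ge R$ on $K$. ∎

Convex combinations of order-preserving estimators are order-preserving, and convex combinations of $\delta$-tolerances are $\delta$-tolerances. For a finite class, Lemma A.4 therefore applies to the vectors that dominate some risk vector $(\mathbb E_f\|T-f\|^2)_f$. It also applies to those that dominate some $(\|e_f\|^2)_f$.

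### A.1. Proof of Theorem 3.1

The lower bound follows from Lemma A.1.

For the upper bound, let $\mathcal F_0$ be the net and use (4) with a $\delta_n$-tolerance. Let $r\in\mathcal F_0$. By Lemma A.2, the following statements hold with probability at least $1-2N_ne^{-bn\delta_n^2}=1-1/n$:

- $S_n(f,r)\le0$ for every $f\in\mathcal F_0$ such that $(f,r)$ is not a $\delta_n$-pair;
- $S_n(r,g)>0$ for every $g\in\mathcal F_0$ such that $(r,g)$ is not a $\delta_n$-pair.

The first statement gives $r\in U(f)$ for every $f$, so $\widehat r_n\le r+e_r$. By the second, $(r,g)$ is a $\delta_n$-pair for every $g\in U(r)$, so (1) gives $\widehat r_n\ge r-e_r$. Hence $R_n(\mathcal F_0)\le\mathcal B(\mathcal F,\delta_n)+1/n$. Lemma A.3 with $\eta=n^{-2}$ completes the proof. ∎

### A.2. Proof of Theorem 4.1

#### A.2.1. The lower bound

**Lemma A.5.** *For all integers $M,k\ge1$ and every $a\in(0,1]$, there is a class $\mathcal F$ of at most $2M$ step functions from $[0,1]$ to $\{0,a\}$ such that, for the uniform design,*

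$$
R_n(\mathcal F)\ge a^2\rho(M,k)/16\quad\text{whenever }na^2\le\sigma^2k .
$$

*Proof.* Take a graph attaining $\mathrm{ex}(M,k)$, with induced matchings $\mathcal M_1,\dots,\mathcal M_k$, some of which may be empty. Split $[0,1]$ into equal intervals $I_1,\dots,I_k$. On $I_j$, we define:

- for a left vertex $v$, $f_v=a$ if $\mathcal M_j$ covers $v$, and $f_v=0$ otherwise;
- for a right vertex $w$, $g_w=0$ if $\mathcal M_j$ covers $w$, and $g_w=a$ otherwise.

Let $(v,w)\in\mathcal M_j$. No other matching covers both $v$ and $w$, since the matchings are induced and edge-disjoint. Thus $(f_v-g_w)_+=a\mathbb 1_{I_j}$, and $(f_v,g_w)$ is a $\sigma/\sqrt n$-pair.

Every $\sigma/\sqrt n$-tolerance therefore satisfies $e_{f_v}^2+e_{g_w}^2\ge a^2/2$ on $I_j$. Summing over the vertex-disjoint edges of $\mathcal M_j$ and integrating, we get

$$
\sum_v\|e_{f_v}\|^2+\sum_w\|e_{g_w}\|^2\ge\frac{a^2\,\mathrm{ex}(M,k)}{2k}.
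$$

Hence $\mathcal B(\mathcal F,\sigma/\sqrt n)\ge a^2\rho(M,k)/4$, and Lemma A.1 applies. ∎

We use this lemma with $M'=\lfloor M/2\rfloor$, $k=n$ and $a=\min(1,\sigma)$. By (2), we have $\rho(M',n)\ge(M'/M)\rho(M,n)\ge\rho(M,n)/3$. This proves the lower bound.

#### A.2.2. From cuts to an estimator

Let $f_1,\dots,f_L$ be a list of $[0,1]$-valued functions, with repetitions allowed. Let $\mathcal Z$ be the set of triples $z=(x,s,t)$ with $x\in\mathcal X$ and $0<s<t<1$. We give it the probability measure $\nu=\mu\otimes2\,ds\,dt$, and we set

$$
A_u=\{z:f_u(x)\ge t\},\qquad B_v=\{z:f_v(x)\le s\}.
$$

Then

$$
\nu(A_u\cap B_v)=\|(f_u-f_v)_+\|^2 . \tag{6}
$$

We write $p_{uv}=\exp(-bn\,\nu(A_u\cap B_v))$.

For each $z$, consider a network with left vertices $\mathcal L_z=\{u:z\in A_u\}$ and right vertices $\mathcal R_z=\{v:z\in B_v\}$. Arcs of capacity $1$ lead from the source to the left vertices and from the right vertices to the sink. An arc of capacity $p_{uv}$ leads from $u$ to $v$. Let $W(z)$ be the value of a maximum flow. By the max-flow min-cut theorem, there are $P_z\subset\mathcal L_z$ and $Q_z\subset\mathcal R_z$ with

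$$
W(z)=|\mathcal L_z\setminus P_z|+|\mathcal R_z\setminus Q_z|+\sum_{u\in P_z,\,v\in Q_z}p_{uv}. \tag{7}
$$

Only finitely many networks occur, so all choices can be made measurably.

**Lemma A.6.** *There is an order-preserving estimator $T$ such that $\sum_{u=1}^L\mathbb E_{f_u}\|T-f_u\|^2\le4\int W\,d\nu$.*

*Proof.* Set $D_z=1$ if there is $u\in P_z$ with $S_n(f_u,f_v)>0$ for all $v\in Q_z$, and $D_z=0$ otherwise. This variable is nondecreasing in the responses. By Lemma A.2 and (6),

$$
\mathbb P_{f_u}(D_z=0)\le\sum_{v\in Q_z}p_{uv}\quad(u\in P_z),\qquad
\mathbb P_{f_v}(D_z=1)\le\sum_{u\in P_z}p_{uv}\quad(v\in Q_z).
$$

Bounding the remaining probabilities by $1$ and using (7), we get

$$
\sum_{u\in\mathcal L_z}\mathbb P_{f_u}(D_z=0)+\sum_{v\in\mathcal R_z}\mathbb P_{f_v}(D_z=1)\le2W(z). \tag{8}
$$

Now fix $x$. For $y\in[0,1]$, define

$$
\ell_-(y)=2\iint_{0<s<t\le y}(1-D_{(x,s,t)})\,ds\,dt,\qquad
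\ell_+(y)=2\iint_{y\le s<t<1}D_{(x,s,t)}\,ds\,dt ,
$$

and let $T(x)=\max\{y\in[0,1]:\ell_-(y)\le\ell_+(y)\}$. Raising a response can only lower $\ell_-$ and raise $\ell_+$, so $T$ is order-preserving.

Both functions are continuous, $\ell_-$ is nondecreasing, $\ell_+$ is nonincreasing, and $\ell_-(0)=\ell_+(1)=0$. Hence $\ell_-(T)=\ell_+(T)$, where $T=T(x)$.

If $y<T$, we split the triangle $\{y\le s<t\le T\}$ according to the value of $D_{(x,s,t)}$. This gives

$$
(T-y)^2\le\ell_+(y)+\ell_-(T)=\ell_+(y)+\ell_+(T)\le2\ell_+(y).
$$

If $y>T$, the same argument gives $(T-y)^2\le2\ell_-(y)$. Taking $y=f_u(x)$ and integrating in $x$, we obtain

$$
\|T-f_u\|^2\le2\int_{A_u}(1-D_z)\,d\nu+2\int_{B_u}D_z\,d\nu .
$$

It remains to take expectations, sum over $u$ and use (8). ∎

#### A.2.3. From flows to induced matchings

**Lemma A.7.** *We have $\int W\,d\nu\le64\,\mathrm{ex}(L,n)/(bn)$.*

*Proof.* Let $k=\lceil bn\rceil\le n$, and draw $z_1,\dots,z_k$ independently from $\nu$. Draw also independent fair bits $\alpha_{uj},\beta_{vj}\in\{0,1\}$ for $u,v\le L$ and $j\le k$. In the complete bipartite graph on two copies of $\{1,\dots,L\}$, consider the rectangles

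$$
H_j=\{u\in\mathcal L_{z_j}:\alpha_{uj}=1\}\times\{v\in\mathcal R_{z_j}:\beta_{vj}=1\}.
$$

Let $G_j=H_j\setminus\bigcup_{l\ne j}H_l$, and let $\mathcal M_j$ be a maximum matching of $G_j$. These matchings are edge-disjoint. If $\mathcal M_j$ covers both ends of an edge of $\mathcal M_l$, then that edge lies in $H_j$, so $l=j$. The matchings are therefore induced in their union, and

$$
k\,\mathbb E|\mathcal M_1|\le\mathrm{ex}(L,n). \tag{9}
$$

Until the last step, we condition on $z_1$. Let $(w_{uv})$ be a maximum flow for $z_1$, extended by zero, and write $W=W(z_1)$. Its row and column sums are at most $1$, its total is $W$, and $w_{uv}\le p_{uv}$. Set

$$
J_{uv}=\{l\ge2:z_l\in A_u\cap B_v\},\qquad
\xi_{uv}=2^{|J_{uv}|}\,\mathbb 1\{\alpha_{ul}\ne\beta_{vl}\text{ for all }l\in J_{uv}\}.
$$

Given all the $z_l$ and the bits $\alpha$, the variables $\xi_{u1},\dots,\xi_{uL}$ are independent with mean $1$. Hence $\mathbb E\xi_{uv}=1$ and $\mathbb E[\xi_{uv}\xi_{uv'}]=1$ for $v\ne v'$. The same holds with the two sides exchanged. Moreover, since $k-1\le bn$,

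$$
\mathbb E\xi_{uv}^2=\mathbb E\,2^{|J_{uv}|}=\big(1+\nu(A_u\cap B_v)\big)^{k-1}\le1/p_{uv}.
$$

The weights $w'_{uv}=\alpha_{u1}\beta_{v1}\xi_{uv}w_{uv}$ vanish outside $G_1$, and their total has expectation $W/4$. Let the *load* of a vertex be the sum of the weights $w'$ at that vertex. For a left vertex $u$,

$$
\mathbb E\,\mathrm{load}(u)^2\le\Big(\sum_vw_{uv}\Big)^2+\sum_v\frac{w_{uv}^2}{p_{uv}}\le2\sum_vw_{uv}.
$$

The analogous bound holds on the right. The sum $\Lambda$ of all squared loads thus satisfies $\mathbb E\Lambda\le4W$.

By König's theorem, $G_1$ has a vertex cover with $|\mathcal M_1|$ vertices. The total weight is at most the sum of their loads, which is at most $(|\mathcal M_1|\Lambda)^{1/2}$. The Cauchy–Schwarz inequality then gives

$$
W^2/16\le4W\,\mathbb E\big[|\mathcal M_1|\ \big|\ z_1\big].
$$

Hence $\mathbb E|\mathcal M_1|\ge\frac1{64}\int W\,d\nu$, and the lemma follows from (9). ∎

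#### A.2.4. The upper bound

Let $|\mathcal F|\le M$ and let $\pi$ be a probability vector on $\mathcal F$. Form a list of length $L=2M$ in which each $f$ occurs at least $\lceil M\pi_f\rceil$ times. By Lemmas A.6 and A.7 and by (2), some order-preserving $T$ satisfies

$$
\sum_f\pi_f\,\mathbb E_f\|T-f\|^2\le\frac{256\,\mathrm{ex}(2M,n)}{bnM}\le\frac{1024}b\,\rho(M,n).
$$

Lemma A.4 completes the proof. ∎

### A.3. Proof of Corollary 4.1

By Theorem 4.1, it suffices to prove the bounds for $\rho$.

(1) We know that $\rho(M,n)\le M/n$. For the converse, we recall the construction of Alon et al. [1] in the form we need. Choose an integer $q$ with $q^\kappa\ge16$, and let $q^m\le M<q^{m+1}$. If $m<4q^4$, then $M$ is bounded and $\mathrm{ex}(M,n)\ge1$ is enough.

Otherwise, take two copies of $\{1,\dots,q\}^m$. For a uniform pair $(u,v)$, the squared Euclidean distance $|u-v|^2$ has some mean $\theta$ and variance at most $mq^4/4$. Join $u$ to $v$ if $\big||u-v|^2-\theta\big|\le q^2\sqrt m$. By Chebyshev's inequality, there are at least $\frac34q^{2m}$ edges.

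Two distinct edges $(u,v)$ and $(u',v')$ with $u+v=u'+v'$ are vertex-disjoint. They satisfy $|u-v'|=|u'-v|$ and

$$
|u-v'|^2+|u-u'|^2=\tfrac12\big(|u-v|^2+|u'-v'|^2\big).
$$

If $(u,v')$ or $(u',v)$ is an edge, it follows that $|u-u'|^2\le2q^2\sqrt m\le m$. At most $2^m\binom{2m}m\le8^m$ integer vectors have squared norm at most $m$. A greedy colouring therefore splits the edges with a given sum into $8^m$ induced matchings.

In total, we use at most $(16q)^m\le M^{1+\kappa}\le n$ matchings. Hence $\mathrm{ex}(M,n)\ge3M^2/(4q^2)$.

(2) Both arguments come from [20]. Let $S\subset\{1,\dots,N\}$ contain no three-term progression. Join the left vertex $u\in\{1,\dots,N\}$ to the right vertex $u+s$ for each $s\in S$. The edges whose ends have a given sum form an induced matching, since a cross edge would give $(s+s')/2\in S$ with $s\ne s'$. Thus $\rho(3N,3N)\ge|S|/(9N)$. Behrend [3] constructed such sets with $|S|\ge Ne^{-C\sqrt{\log N}}$. This gives the lower bound.

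For the upper bound, take a graph attaining $\mathrm{ex}(n,n)$. For each matching, add a vertex joined to all the vertices that it covers. The new graph has $3n$ vertices and exactly $\rho(n,n)n^2$ triangles, which are edge-disjoint.

Fox [10] proved that a graph on $N$ vertices with at most $\gamma N^3$ triangles can be made triangle-free by deleting $\eta N^2$ edges, where $1/\gamma$ is a tower of twos of height $O(\log(1/\eta))$. For $\eta=\rho(n,n)/10$, such a deletion is impossible in our graph. Hence $n\le1/\gamma$, so $\log^*n\le C\log(10/\rho(n,n))$.

(3) Fischer et al. [9] constructed bipartite graphs with $M$ vertices on each side which consist of $M^{\Omega(1/\log\log M)}$ edge-disjoint induced matchings, each of size $\Omega(M)$. It suffices to keep $n$ of these matchings. ∎

### A.4. Proofs of Proposition 5.1 and Corollary 5.1

The choice $e_f=\omega_\delta$ for every $f$ is a $\delta$-tolerance, and we may take $N_n\le(3n^2)^D$. Theorem 3.1 gives the upper bound of the proposition.

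For the lower bound, let $(e_f)$ be given by Lemma A.1, and let $\varphi$ be admissible in the definition of $\omega_{\sigma/\sqrt n}$. The set $\mathcal F'=\{g\in V:1/4\le g\le3/4\}$ has $2^{-D}$ times the volume of $\mathcal F$. For $g\in\mathcal F'$, the pair $(g+\varphi/4,g)$ is a $\sigma/\sqrt n$-pair in $\mathcal F$, so

$$
\varphi_+(x)^2/16\le2e_{g+\varphi/4}(x)^2+2e_g(x)^2 .
$$

We average over $g\in\mathcal F'$ and take the supremum over $\varphi$. This shows that the average of $e_f(x)^2$ over $\mathcal F$ is at least $2^{-D-6}\omega_{\sigma/\sqrt n}(x)^2$. Integration in $x$ proves the proposition.

For the corollary, set $h=\delta^{4/(d+5)}$. It is enough to show that $\|\omega_\delta\|^2$ is of order $h^3$ for small $\delta$. Write $t=1-|x|$.

An admissible $\varphi$ has gradient of norm at most $1$. If $\varphi(x)=y>0$, then $\varphi\ge y/2$ on a cap of height $t+y/2$. Hence $y^2(t+y)^{(d+1)/2}\le C\delta^2$, and

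$$
\omega_\delta(x)^2\le C\min\big(h^2,\ \delta^2t^{-(d+1)/2}\big).
$$

Since $d\ge2$, the integral of this bound is $O(h^3)$.

Conversely, let $t\le c_0h$ and $\varphi(u)=(u\cdot x/|x|-1+2c_0h)/2$. Then $|\varphi|\le1$, and $\|\varphi_+\|^2\le C(c_0h)^{(d+5)/2}\le\delta^2$ for a small constant $c_0$. Thus $\omega_\delta\ge c_0h/2$ on a shell of measure at least $ch$. ∎

### A.5. Proof of Theorem 5.1

(1) We may take the ends of the $N=N_{[\,]}(\eta)$ brackets to be $[0,1]$-valued. By Theorem 4.1, some order-preserving $T$ has risk at most $CN/n$ at each of these $2N$ functions.

Let $r$ lie in the bracket $[l,u]$. Let $T_l$, $T_r$ and $T_u$ be computed from the same $X_i$ and $\varepsilon_i$ under the three regression functions. Then $T_l\le T_r\le T_u$, so

$$
|T_r-r|\le|T_l-l|+|T_u-u|+(u-l).
$$

This proves the first bound. For the second, take $\eta=n^{-1/(D+2)}$.

(2) For $j\ge0$, let $\mathcal F_j$ be the class of Lemma A.5 with $a_j=2^{-j}$, $M_j=\lceil2^{jD}\rceil$ and $k_j=\lceil M_j^{1+\kappa}\rceil$. Set $\mathcal F=\bigcup_j\mathcal F_j$. The bracket $[0,\eta]$ covers every $\mathcal F_j$ with $a_j\le\eta$, and the other classes contain $O(\eta^{-D})$ functions in total.

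Given $n$, take the least $j$ with $na_j^2\le\sigma^2M_j$. Then $a_j\ge cn^{-1/(D+2)}$ and $M_j\le Cn$. Lemma A.5 and part (1) of Section A.3 give

$$
R_n(\mathcal F)\ge c\,a_j^2M_j^{-\kappa}\ge c\,n^{-2/(D+2)-\kappa}.\qquad∎
$$

### A.6. Proof of Theorem 5.2

We use the packing lemma of Haussler [14], in the form of [18, Lemma 5.14]. Suppose that a family of subsets of a finite set has at most $Am^d$ traces on any $m$ points. Then an $\eta$-separated subfamily has at most $C(A,d)\eta^{-d}$ members, where the distance is the measure of the symmetric difference. The measure may be any probability measure, by approximation and repetition of points. Our use of this lemma is related to the construction of spanning trees by Chazelle and Welzl [6].

*Upper bound.* If $\mathcal F$ shatters $2^m$ points, then some $m$ of its functions take all $2^m$ vectors of values. Thus $(A3)$ bounds the Vapnik–Chervonenkis dimension, and [14] gives $\log N_n\le C\log n$. By Lemma A.3 and Theorem 3.1, it suffices to prove that $\mathcal B(\mathcal F,\delta)\le C\delta^{2/d}$ when $\mathcal F$ is finite and $3\delta^2<1$.

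Let $\pi$ be a probability vector on $\mathcal F$, and give $\mathcal X$ the pseudo-distance $\pi\{f:f(x)\ne f(y)\}$. Let $O_x$ be the smallest closed ball centred at $x$ with $\mu(O_x)>3\delta^2$, and let $\eta(x)$ be its radius.

By $(A3)$ and the packing lemma, the set $\{x:\eta(x)>\eta\}$ is covered by $C\eta^{-d}$ balls of radius $\eta$ centred in it. Each of them has measure at most $3\delta^2$. Hence

$$
\int\eta(x)\,d\mu(x)\le\int_0^1\min(1,C\delta^2\eta^{-d})\,d\eta\le C\delta^{2/d}.
$$

Set $e_f(x)=1$ if $f$ differs from $f(x)$ on more than one third of the measure of $O_x$, and $e_f(x)=0$ otherwise. Suppose that $f(x)>g(x)$ and $e_f(x)=e_g(x)=0$. Then $\mu(f>g)\ge\mu(O_x)/3>\delta^2$, so $(f,g)$ is not a $\delta$-pair. Thus $(e_f)$ is a $\delta$-tolerance.

Markov's inequality gives $\sum_f\pi_fe_f(x)^2\le3\eta(x)$. The bound on $\mathcal B(\mathcal F,\delta)$ now follows from Lemma A.4.

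*Lower bound.* Choose a prime $q$ with $(n/\sigma^2)^{1/d}\le q\le Cn^{1/d}$. Identify $q^d$ equal subintervals of $[0,1]$ with the points $(x',y)$ of $\mathbb F_q^{d-1}\times\mathbb F_q$. Let $\mathcal P$ be the set of polynomials over $\mathbb F_q$ in $d-1$ variables with degree at most $d-1$. For $P\in\mathcal P$, let $f_P$ be the indicator of the graph of $P$, and let $g_P=1-f_P$. These functions form the class $\mathcal F$.

By Rónyai et al. [19], $m$ polynomials of degree at most $k$ in $d$ variables have at most $\binom{mk+d}d$ zero-patterns. For $k=d-1$, this is at most $(dm)^d$. Applied to the polynomials $y-P(x')$, it gives $(A3)$ with $A=d^d$.

The norm form $\mathrm N$ of the extension $\mathbb F_{q^{d-1}}/\mathbb F_q$ belongs to $\mathcal P$ and vanishes only at the origin. Fix $(x',y)$. The map $P\mapsto P'=P+\mathrm N(\cdot-x')$ permutes the $|\mathcal P|/q$ polynomials with $P(x')=y$, and the graphs of $P$ and $P'$ meet only at $(x',y)$. Hence $(f_P-g_{P'})_+$ is the indicator of the corresponding interval, and $(f_P,g_{P'})$ is a $\sigma/\sqrt n$-pair.

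Every $\sigma/\sqrt n$-tolerance therefore satisfies

$$
\sum_{P\in\mathcal P}\big(e_{f_P}^2+e_{g_P}^2\big)\ge\frac{|\mathcal P|}{2q}
$$

at every point. Thus $\mathcal B(\mathcal F,\sigma/\sqrt n)\ge1/(4q)$, and Lemma A.1 gives $R_n(\mathcal F)\ge1/(16q)$. ∎
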